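# Metric Oja depth without compactness: universal consistency, optimal rates and uniqueness of the deepest object

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric Oja depth of Zamanifarizhandi and Virta measures the centrality of an object in a metric space. Its sample version is known to converge uniformly, in probability, when the space is totally bounded. We show that it converges uniformly and almost surely for every distribution on every complete separable metric space. For spaces with metric entropy of order $\varepsilon^{-\alpha}$, we determine the minimax rate for each $\alpha>0$ and show that the sample depth attains it. In Hilbert spaces, the reciprocal of the depth is shown to be convex. Consequently, the deepest object is unique unless the distribution lies on a line. In this setting we also obtain a dimension-free error bound for the depth, and root-$n$ consistency and asymptotic normality for the deepest object.

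## 1. Introduction

### 1.1. Background

Curves, distributions, matrices and other *object data* are commonly modelled as points of a metric space $(\mathcal X,d)$. A depth function orders such objects from central to outlying, and its maximizer serves as a measure of location [23]. Several Euclidean depths now have metric versions, including the lens depth [6, 9], the half-space depth [7] and the spatial depth [21].

Zamanifarizhandi and Virta [22] added to this list a depth built from Oja's simplicial volumes [16]. Their main asymptotic result is that, on a totally bounded space, the sample depth converges uniformly in probability. If the deepest object is also assumed to be unique, its sample version is consistent. Total boundedness is restrictive. Two of the three spaces used in [22], the correlation matrices and the Wasserstein space, do not satisfy it. Table 1 compares those results with the ones proved here.

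| Question | Result in [22] | This paper |
|---|---|---|
| Uniform consistency | Totally bounded spaces, in probability | All spaces and distributions, almost surely |
| Uniform rate | None | Minimax under entropy bounds; dimension-free in Hilbert spaces |
| Uniqueness of the deepest object | Assumed | Proved in closed convex subsets of Hilbert spaces |
| Consistency of the deepest object | Compact spaces, in probability | Proper spaces and closed convex subsets of Hilbert spaces, almost surely |
| Rate and limit law of the deepest object | None | Root-$n$ and Gaussian, in Hilbert spaces |

*Table 1: Asymptotic theory of the metric Oja depth. The exact conditions are given in Section 3.*

### 1.2. Contributions

(i) We remove total boundedness from the uniform consistency theorem and strengthen the convergence to almost sure. No other assumption replaces it, not even a moment condition.

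(ii) We find the optimal rate in the original, totally bounded setting. Under entropy of order $\varepsilon^{-\alpha}$ it is $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{-1/(2\alpha)}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

(iii) We prove that in Hilbert spaces the reciprocal of the depth is convex, although the kernel defining it is not. This yields the uniqueness that [22] had to assume, and leads to a limit theory for the deepest object in finite or infinite dimension.

### 1.3. Contents

Section 2 recalls the depth and related work. Section 3 states the results, first for the population and then for the sample. Section 4 contains examples and Section 5 lists open questions. All proofs are in Appendices A and B.

## 2. Review of existing results

Throughout, $(\mathcal X,d)$ is a complete separable metric space, $P$ is a Borel probability measure on it, and $X,X_1,X_2,\dots$ are independent with law $P$. Closed balls are written $B(a,R)$, and $\mathbb H$ denotes a real separable Hilbert space. We say that $P$ has a finite $k$th moment if $\mathbb E\,d^k(X,a)<\infty$ for some $a$.

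For $x,y_1,y_2,y_3\in\mathcal X$, put $r_i=d(x,y_i)$ and let $B_3$ be the $3\times3$ matrix with entries $b_{ij}=\{r_i^2+r_j^2-d^2(y_i,y_j)\}/2$. Define
$$h(x,y_1,y_2,y_3)=\{\det B_3+4r_1^2r_2^2r_3^2\}^{1/2}$$
and, for $n\ge3$,
$$F(x)=\mathbb E\,h(x,X_1,X_2,X_3),\qquad F_n(x)=\binom n3^{-1}\sum_{i<j<k}h(x,X_i,X_j,X_k).$$
The metric Oja depth and its sample version, denoted by $D_{O3}$ and $D_{O3,n}$ in [22], are
$$D=\frac1{1+F},\qquad D_n=\frac1{1+F_n},$$
with $D(x)=0$ if $F(x)=\infty$. We also write $m(x)=\mathbb E\,d(x,X)$.

It is shown in [22] that $F$ is finite under a first moment (Theorem 1) and that $D$ vanishes at infinity under a second moment (Theorem 3). For totally bounded $\mathcal X$, it is further shown that $\sup_x|D_n(x)-D(x)|\to_p0$ (Theorem 5), and that the sample maximizers converge in probability to the maximizer of $D$ if the latter is unique (Corollary 6). We know of no later improvement of these statements.

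The closest other results concern the spatial median, which minimizes $m$, and the spatial depth. In Hilbert spaces, Kemperman [13] proved uniqueness of the spatial median for distributions not on a line, Cardot, Cénac and Zitt [3] proved local strong convexity of $m$, and Chakraborty and Chaudhuri [4] obtained limit theorems. Gnettner, Yeon and Kokoszka [10] recently gave a dimension-free uniform bound for the spatial depth. Asymptotic normality of the classical Oja median is due to [1], and also follows from the theory of convex kernels [2, 15].

That theory does not cover $h$. In a Hilbert space, $x\mapsto h(x,y_1,y_2,y_3)$ vanishes at $y_1,y_2,y_3$ and is positive elsewhere, so it is not convex unless the three points coincide. For the Fréchet mean, consistency in non-compact spaces is studied in [5].

## 3. New results for the metric Oja depth

### 3.1. Population-level properties

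We begin by showing that the moment condition of [22, Theorem 1] is necessary and that the one of [22, Theorem 3] can be dropped.

**Theorem 1.** *If $P$ has a finite first moment, then $F$ is finite and continuous. Otherwise $F\equiv\infty$. In either case, if $a$ is in the support of $P$ and $p=P\{B(a,1)\}$, then*
$$F(x)\ge p^3\{d(x,a)-1\}^3\qquad\text{whenever }d(x,a)\ge7 .$$

If $\mathcal X\subset\mathbb H$, then $F$ and $F_n$ are defined on all of $\mathbb H$. We measure how far $P$ is from being collinear by
$$\tau=\tau(P)=\inf_{\mathcal L}\big[\mathbb E\{\operatorname{dist}(X,\mathcal L)^{1/2}\}\big]^2,$$
where the infimum is over all affine lines $\mathcal L\subset\mathbb H$.

**Theorem 2.** *Let $P$ be a distribution on $\mathbb H$ with a finite first moment. Then $F$ is convex. More precisely, for $x\ne x'$ and $t\in[0,1]$,*
$$F\{(1-t)x+tx'\}\le(1-t)F(x)+tF(x')-\frac{2\tau^2\,t(1-t)\|x-x'\|^2}{5\max\{m(x),m(x')\}}.\tag{1}$$

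The convexity comes from averaging over three independent copies of the same distribution. It can fail for $F_n$, as the case $n=3$ shows.

**Corollary 3.** *Let $\mathcal X\subset\mathbb H$ be closed and convex. Assume that $P$ has a finite first moment and is not concentrated on a line. Then $\tau>0$, the depth has a unique maximizer $x_0\in\mathcal X$, and*
$$F(x)-F(x_0)\ge\frac{2\tau^2}5\,\frac{\|x-x_0\|^2}{m(x_0)+\|x-x_0\|},\qquad x\in\mathcal X.\tag{2}$$

Lines have to be excluded. For a distribution on a line we have $F=2m^3$, and the deepest objects are the ordinary medians, which need not be unique. Theorem 2 also shows that the regions $\{D\ge c\}$ are convex, that $D$ is non-increasing along rays from a deepest object, and that $D$ is maximal at $\mu$ whenever $X-\mu$ and $\mu-X$ have the same law.

### 3.2. Sample-level properties

The following is the general form of [22, Theorem 5].

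**Theorem 4.** *For every complete separable metric space $\mathcal X$ and every $P$,*
$$\sup_{x\in\mathcal X}|D_n(x)-D(x)|\to0\qquad\text{almost surely}.$$

Recall that a metric space is *proper* if its closed balls are compact.

**Corollary 5.** *Let $P$ have a finite first moment and suppose that $\sup D_n-D_n(x_n)\to0$ almost surely. Then $D(x_n)\to\sup D$ almost surely. Moreover:*

*(i) If $\mathcal X$ is proper, the set $M$ of maximizers of $D$ is non-empty and compact, and $d(x_n,M)\to0$ almost surely.*

*(ii) Under the assumptions of Corollary 3, $\|x_n-x_0\|\to0$ almost surely.*

*In both cases $D_n$ attains its supremum for every $n\ge3$.*

Some condition on the space is needed for the convergence of $x_n$; see Section 4.2.

We turn to rates. Let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $\mathcal X$. For $\alpha,A>0$, let $\mathcal M(\alpha,A)$ be the class of compact metric spaces with $\log\mathcal N(\varepsilon)\le A\varepsilon^{-\alpha}$ for all $\varepsilon>0$, and set
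$$\rho_n=\begin{cases}n^{-1/2},&\alpha<1,\\(\log n/n)^{1/2},&\alpha=1,\\n^{-1/(2\alpha)},&\alpha>1.\end{cases}$$

**Theorem 6.** *There are constants $c,C>0$, depending only on $\alpha$ and $A$, with the following properties.*

*(i) For every $\mathcal X\in\mathcal M(\alpha,A)$, every $P$ and every $n\ge3$,*
$$\mathbb E\sup_x|D_n(x)-D(x)|\le C\rho_n .$$

*(ii) There is a space $\mathcal X\in\mathcal M(\alpha,A)$ such that, for all large $n$, every estimator $\hat D$ based on $X_1,\dots,X_n$ satisfies*
$$\sup_P\mathbb E\sup_x|\hat D(x)-D(x)|\ge c\rho_n .$$

For a kernel that is Lipschitz in $x$, Dudley's entropy bound [8] gives the rate $n^{-1/2}$ for all $\alpha<2$. The square root in $h$ moves this threshold to $\alpha=1$, and part (ii) shows that no other estimator avoids the loss. At the threshold, the usual entropy integral gives only $n^{-1/2}\log n$. The proof gains a factor $(\log n)^{1/2}$ by bounding the chaining increments at all scales jointly.

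### 3.3. Rates in Hilbert spaces

In Hilbert spaces no entropy condition is needed.

**Theorem 7.** *Let $\mathcal X\subset\mathbb H$ and $\sigma^2=\mathbb E\|X-\mathbb EX\|^2<\infty$. Then, for all $n\ge3$,*
$$\mathbb E\sup_{x}|D_n(x)-D(x)|\le\frac{75\,\sigma}{\sqrt n}+\frac{27}n .$$

The deepest object converges at the same rate. Below, derivatives of $h$ are taken with respect to $x$.

**Theorem 8.** *In addition to the assumptions of Corollary 3, let $P$ have a finite second moment. Let $x_n$ be a measurable maximizer of $D_n$ over $\mathcal X$.*

*(i) We have $\|x_n-x_0\|=O_p(n^{-1/2})$.*

*(ii) Suppose that $x_0$ is an interior point of $\mathcal X$ in $\mathbb H$ and that $\mathbb E\|X-x_0\|^{-1}<\infty$. Then $J\theta=\mathbb E\{\nabla^2h(x_0,X_1,X_2,X_3)\theta\}$ defines a bounded operator with a bounded inverse, and*
$$\sqrt n\,(x_n-x_0)\rightsquigarrow N(0,\,9J^{-1}\Sigma J^{-1})\quad\text{in }\mathbb H,$$
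*where $\Sigma$ is the covariance operator of $\mathbb E\{\nabla h(x_0,X_1,X_2,X_3)\mid X_1\}$.*

Part (i) requires no smoothness of $P$. In particular, $x_0$ may be an atom of $P$ or a boundary point of $\mathcal X$.

## 4. Examples

### 4.1. Three data spaces

We apply the results to the spaces used in [22].

*Correlation matrices.* With the affine invariant distance, the non-singular correlation matrices form a closed, unbounded subset of a complete finite-dimensional Riemannian manifold. The space is proper, so Theorem 4 and Corollary 5(i) apply.

*Hyperspheres.* A finite-dimensional sphere belongs to $\mathcal M(1/2,A)$ for some $A$. By Theorem 6, the uniform error is of order at most $n^{-1/2}$ for all $P$.

*Distributions on the line.* Quantile functions identify the $L_2$-Wasserstein space over $\mathbb R$ with a closed convex subset of $L_2(0,1)$. This space is not proper. Suppose that the random quantile function has a finite second moment and is not confined to a line. Then the deepest distribution is unique, and both it and the depth function are estimated at rate $n^{-1/2}$.

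### 4.2. A unique deepest object for which the sample maximizers are inconsistent

Let $P$ be uniform on the vertices $y_1,y_2,y_3$ of a planar equilateral triangle with centre $0$ and circumradius $1$. In the plane, $h=2r_1r_2r_3$. Only countably many functions $F_n$ can occur. For each of them choose a minimizer over the closed disc of radius $1/4$ about $0$, and let $E$ consist of these points and $0$.

On $\mathcal X=E\cup\{y_1,y_2,y_3\}$, set the distance between distinct points of $E$ to $1$ and keep all other distances Euclidean. Distances from $E$ to the vertices lie in $[3/4,5/4]$, so this is a metric. The space is bounded, complete and countable, and the depths are the planar ones.

The function $F=2m^3$ has the unique minimizer $0$, and $F_n$ attains its minimum on $\mathcal X$. If it does so at $0$, then $0$ minimizes $F_n$ over the disc, and so the planar gradient $\nabla F_n(0)=-6n^{-1}\sum_iX_i$ vanishes. This requires the three vertices to be observed equally often, an event whose probability tends to zero. Hence $\mathbb P\{d(x_n,0)=1\}\to1$ for every choice of sample maximizers.

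## 5. Conclusions

Uniform consistency of the metric Oja depth needs no assumptions. Its rate, and the behaviour of the deepest object, depend on the geometry of the space. Three questions remain open. (a) Does a geodesic version of Theorem 2 hold in curved spaces, such as the positive definite matrices? (b) What is the limit law in Theorem 8 when $x_0$ is not an interior point? This is the relevant case for the Wasserstein space, which has empty interior in $L_2(0,1)$. (c) Theorem 2 gives maximality at a centre of symmetry in Hilbert spaces. Which notion of symmetry has this property in general spaces, as asked in [22, Section 6]?

## Appendix A. Auxiliary results

**Lemma A.1.** *(i) $0\le h\le\sqrt5\,r_1r_2r_3$, and $h$ is uniformly continuous on bounded subsets of $\mathcal X^4$.*

*(ii) If two of $y_1,y_2,y_3$ coincide, then $h=2r_1r_2r_3$.*

*(iii) If $d(y_2,y_3)\le\frac13\min_ir_i$, then $h\ge r_1r_2r_3$.*

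*Proof.* The triangle inequality gives $|b_{ij}|\le r_ir_j$. Thus $h=0$ if some $r_i=0$. Otherwise put $a_{ij}=b_{ij}/(r_ir_j)\in[-1,1]$. Then $h^2=(r_1r_2r_3)^2\psi$, where
$$\psi=5+2a_{12}a_{13}a_{23}-a_{12}^2-a_{13}^2-a_{23}^2\in[0,5].$$
Since $h^2$ is a polynomial in six distances, (i) follows. In (ii), the matrix $B_3$ has two equal rows.

For (iii), let $\delta=d(y_2,y_3)$ and assume by symmetry that $r_3\le r_2$. We have $1-a_{23}\le\delta^2/(2r_2r_3)\le1/18$ and $|b_{12}-b_{13}|\le\delta(r_1+r_2+r_3)$. Hence
$$|a_{12}-a_{13}|=\Big|\frac{b_{12}-b_{13}}{r_1r_2}-a_{13}\frac{r_2-r_3}{r_2}\Big|\le\frac{2\delta}{r_1}+\frac{2\delta}{r_2}\le\frac43 .$$
It follows that
$$\psi=5-a_{23}^2-(a_{12}-a_{13})^2-2a_{12}a_{13}(1-a_{23})\ge4-\tfrac{16}9-\tfrac19>1.\qquad\square$$

**Lemma A.2.** *If $Y,Y_1,\dots,Y_n$ are i.i.d. real random variables with $\mathbb EY^2<\infty$, then*
$$\mathbb E\sup_{t\in\mathbb R}\Big|\frac1n\sum_i|Y_i-t|-\mathbb E|Y-t|\Big|\le12\,(\mathbb EY^2/n)^{1/2}.$$

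*Proof.* By convexity, $|y-t|-|t|=y\,w_t(y)$ with $w_t$ non-decreasing and $|w_t|\le1$. Symmetrization bounds the left side by $(2/n)\,\mathbb E\sup_t|\sum_i\epsilon_iY_iw_t(Y_i)|$, where the $\epsilon_i$ are independent random signs. Condition on the $Y_i$ and label them in increasing order. Summation by parts bounds the supremum by $3\max_k|\sum_{i\le k}\epsilon_iY_i|$. By Doob's inequality, this has conditional mean at most $6(\sum_iY_i^2)^{1/2}$. $\square$

**U-statistics.** Let $Z=(X_1,X_2,X_3)$, and let $U_nf$ be the U-statistic of a symmetric kernel $f$ of order three. If $f(Z)$ is integrable, then $U_nf\to\mathbb Ef(Z)$ almost surely [11]. By truncation, the same is true when $f\ge0$ has infinite mean.

Put $\ell=\lfloor n/3\rfloor$ and let $Z_1,\dots,Z_\ell$ be independent copies of $Z$. Writing $U_n$ as an average of means over disjoint triples [12, Section 5] and symmetrizing gives the standard bound
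$$\mathbb E\sup_f|U_nf-\mathbb Ef(Z)|\le\frac2\ell\,\mathbb E\sup_f\Big|\sum_{j=1}^\ell\epsilon_jf(Z_j)\Big|.\tag{3}$$

For a square integrable, $\mathbb H$-valued kernel, Hoeffding's decomposition applied to each coordinate gives
$$\mathbb E\|U_nf-\mathbb Ef\|^2\le\frac3n\mathbb E\|f\|^2,\qquad U_nf-\mathbb Ef=\frac3n\sum_{i=1}^nf_1(X_i)+O_p(n^{-1}),\tag{4}$$
where $f_1(X_1)=\mathbb E\{f(Z)\mid X_1\}-\mathbb Ef(Z)$.

**The plug-in criterion.** Let $V_n$ and $m_n$ be the functions $F$ and $m$ computed under the empirical measure $P_n$. By Lemma A.1(ii),
$$V_n=\gamma_nF_n+\Lambda_n,\qquad\gamma_n=\frac{(n-1)(n-2)}{n^2},\qquad\Lambda_n(x)=\frac2{n^3}{\sum}^*d(x,X_i)d(x,X_j)d(x,X_k),\tag{5}$$
where $\sum^*$ runs over the ordered triples with a repeated index.

**The kernel in a Hilbert space.** We may enlarge $\mathbb H$ so that $\dim\mathbb H\ge2$. With $v_i=x-y_i$, the matrix $B_3$ is the Gram matrix of $v_1,v_2,v_3$, so
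$$h^2=4r_1^2r_2^2r_3^2+\|v_1\wedge v_2\wedge v_3\|^2.\tag{6}$$
In particular, $F\ge2m^3$ and $V_n\ge2m_n^3$. Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace containing $v_2$ and $v_3$, and write $\|v_2\wedge v_3\|=sr_2r_3$ with $s\in[0,1]$. Then
$$h=r_2r_3\,\nu(v_1),\qquad\nu(v)=\{(4+s^2)\|v\|^2-s^2\|\Pi v\|^2\}^{1/2}.\tag{7}$$
Here $\nu$ is a norm with $\nu\le\sqrt5\,\|\cdot\|$.

Finally, $|\operatorname{dist}(y,\mathcal L)^{1/2}-\operatorname{dist}(y',\mathcal L)^{1/2}|\le\|y-y'\|^{1/2}$. With $W_1$ denoting the Wasserstein distance, Jensen's inequality therefore gives
$$|\tau(P)^{1/2}-\tau(Q)^{1/2}|\le W_1(P,Q)^{1/2}.\tag{8}$$

**Quantization.** Given $a\in\mathcal X$, take a dense sequence that starts at $a$. Let $\pi_ky$ be the first point nearest to $y$ among its first $k$ terms. Then $d(\pi_ky,y)\to0$ and $d(\pi_ky,y)\le d(y,a)$.

## Appendix B. Proofs of the main results

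### Proof of Theorem 1

Under a first moment, finiteness and continuity follow from Lemma A.1(i) and dominated convergence.

Let $a$ be in the support of $P$. If $d(x,a)\ge7$ and $y_1,y_2,y_3\in B(a,1)$, then $r_i\ge6$ and $d(y_2,y_3)\le2$. Lemma A.1(iii) gives
$$h(x,y_1,y_2,y_3)\ge\{d(x,a)-1\}^3,\tag{9}$$
which proves the stated lower bound.

Suppose that the first moment is infinite, and fix $R>0$. The support is unbounded, so it contains a point $a'$ with $d(a,a')\ge R+7$. Let $x\in B(a,R)$, $y_2,y_3\in B(a',1)$ and $d(y_1,a)\ge R+6$. Then Lemma A.1(iii) gives $h\ge36\{d(y_1,a)-R\}$. Consequently,
$$\mathbb E\inf_{x\in B(a,R)}h(x,Z)=\infty,\tag{10}$$
and in particular $F\equiv\infty$. $\square$

### Proof of Theorem 2

It suffices to treat finitely supported $P$. Indeed, when $X$ is replaced by $\pi_kX$, each term of (1) converges as $k\to\infty$, by dominated convergence and (8). By continuity, we may also assume that the line $\mathcal L$ through $x$ and $x'$ misses the support.

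Let $e$ be a unit vector parallel to $\mathcal L$, and let primes denote derivatives in the direction $e$. We show that
$$F''\ge\tfrac45\,m^2m''\qquad\text{on }\mathcal L.\tag{11}$$

*Step 1: a lower bound for $h''$.* At a point $\xi\in\mathcal L$, put $v_i=\xi-X_i$, $r_i=\|v_i\|$ and
$$u_i=v_i/r_i=c_ie+z_i,\qquad z_i\perp e,\qquad s_i=\|z_i\|.$$
Then $c_i^2+s_i^2=1$, $r_i'=c_i$ and $r_i''=s_i^2/r_i$.

Let $R=r_1r_2r_3$ and $\omega=v_1\wedge v_2\wedge v_3$. Since $\omega=v_1\wedge(X_1-X_2)\wedge(X_1-X_3)$, we have $\omega''=0$. Every smooth non-vanishing curve $W$ in a Hilbert space satisfies $\|W\|''\ge\langle W,W''\rangle/\|W\|$. Apply this to $W=(2R,\omega)$, whose norm is $h$ by (6). The result is $h''\ge2wR''$, where
$$w=\frac{2R}h=1-\varphi(\Delta),\qquad\Delta=\|u_1\wedge u_2\wedge u_3\|^2\in[0,1],\qquad\varphi(t)=1-(1+t/4)^{-1/2}.$$
Expand $R''$, and use the symmetry of $w$ and the bound $w\ge2/\sqrt5$. This gives
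$$\frac{F''}6\ge\mathbb E\Big(w\,\frac{s_1^2}{r_1}r_2r_3\Big)+2\,\mathbb E(wc_1c_2r_3)\ge\frac2{\sqrt5}m^2m''+2\,\mathbb E\{r_3\,\mathbb E(wc_1c_2\mid X_3)\}.\tag{12}$$

*Step 2: separating $X_1$ and $X_2$ in $w$.* For $i=1,2$, put $\eta_i=e\wedge z_i\wedge u_3$ and $\alpha_i=\|\eta_i\|^2\le s_i^2$. Put also $\zeta=z_1\wedge z_2\wedge u_3$, so that $\|\zeta\|\le s_1s_2$. Then $u_1\wedge u_2\wedge u_3=c_1\eta_2-c_2\eta_1+\zeta$, and
$$\Delta-\alpha_1-\alpha_2=(\|\zeta\|^2-s_1^2\alpha_2-s_2^2\alpha_1)-2c_1c_2\langle\eta_1,\eta_2\rangle+2c_1\langle\eta_2,\zeta\rangle-2c_2\langle\eta_1,\zeta\rangle.$$
The term in parentheses lies in $[-2s_1^2s_2^2,\,s_1^2s_2^2]$. The Cauchy–Schwarz inequality thus gives
$$|\Delta-\alpha_1-\alpha_2|\le2s_1s_2(s_1+|c_1|)(s_2+|c_2|).$$

On $[0,\infty)$, the first and second derivatives of $\varphi$ are bounded in absolute value by $1/8$ and $3/64$. As $\varphi(0)=0$, we obtain
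$$|\varphi(\Delta)-\varphi(\alpha_1)-\varphi(\alpha_2)|\le\tfrac18|\Delta-\alpha_1-\alpha_2|+\tfrac3{64}s_1^2s_2^2.$$
Now $|c_i|(s_i+|c_i|)\le(1+\sqrt2)/2$ and $|c_i|s_i\le1/2$. Therefore
$$|c_1c_2|\,|\varphi(\Delta)-\varphi(\alpha_1)-\varphi(\alpha_2)|\le\kappa_0s_1s_2,\qquad\kappa_0=\frac{3+2\sqrt2}{16}+\frac3{256}.\tag{13}$$

*Step 3: completing the square.* Let $\bar c=\mathbb Ec_1$, $\bar s=\mathbb Es_1$ and $\beta=\mathbb E\{c_1\varphi(\alpha_1)\mid X_3\}$. Then $|\beta|\le\mathbb E(|c_1|s_1^2)/8\le\bar s/16$. Given $X_3$, the vectors $(c_i,s_i,\alpha_i)$, $i=1,2$, are i.i.d. Hence (13) yields
$$\mathbb E(wc_1c_2\mid X_3)\ge\bar c^2-2\beta\bar c-\kappa_0\bar s^2\ge-\Big(\kappa_0+\frac1{256}\Big)\bar s^2=-\frac{13+8\sqrt2}{64}\,\bar s^2\ge-0.38\,\bar s^2.$$
Moreover, $\bar s^2\le\mathbb E(r_1)\,\mathbb E(s_1^2/r_1)=mm''$. Substituting in (12) gives $F''\ge6(2/\sqrt5-0.76)\,m^2m''$, which implies (11).

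*Step 4: conclusion.* We have $\operatorname{dist}(X_1,\mathcal L)=r_1s_1$. By Hölder's inequality,
$$\tau^{1/2}\le\mathbb E\{(s_1^2/r_1)^{1/4}r_1^{3/4}\}\le(m'')^{1/4}m^{3/4}.$$
So (11) gives $F''\ge4\tau^2/(5m)$. On the segment from $x$ to $x'$, the convex function $m$ is at most $\max\{m(x),m(x')\}$. This proves (1). $\square$

### Proof of Corollary 3

Take three non-collinear points in the support of $P$. For small $\varepsilon>0$, no line comes within $2\varepsilon$ of all three. Every line is therefore at distance at least $\varepsilon$ from one of the three $\varepsilon$-balls around them. These balls have positive probability, so $\tau>0$.

The function $F$ is convex, continuous and coercive, so it has a minimizer $x_0$ on $\mathcal X$. Apply (1) to the pair $x_0,x$, bound the left side below by $F(x_0)$, divide by $t$ and let $t\downarrow0$. Since $m(x)\le m(x_0)+\|x-x_0\|$, we obtain (2), and hence uniqueness. $\square$

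### Proof of Theorem 4

Fix $a$ in the support of $P$ and an integer $R\ge7$. We first prove uniform convergence on $B(a,R)$.

If the first moment is infinite, then $D\equiv0$. By (10) and the strong law, $\inf_{B(a,R)}F_n\to\infty$ almost surely, as required.

If the first moment is finite, we use equicontinuity in the data arguments, an idea that goes back to Ranga Rao [17]. Let $\pi_k$ act on triples $z=(y_1,y_2,y_3)$ coordinatewise, and put
$$e_k(z)=\sup_{x\in B(a,R)}|h(x,z)-h(x,\pi_kz)|.$$
By Lemma A.1(i), $e_k\to0$ pointwise and $e_k(z)\le2\sqrt5\prod_i\{R+2d(y_i,a)\}$. Hence $\mathbb Ee_k(Z)\to0$.

For fixed $k$, the kernel $h(x,\pi_k\,\cdot)$ is a linear combination of finitely many symmetric indicator kernels. The indicators do not depend on $x$, and the coefficients are bounded over $x\in B(a,R)$. Applying the strong law to these indicators and to $e_k$ gives
$$\limsup_n\sup_{B(a,R)}|F_n-F|\le2\,\mathbb Ee_k(Z)\qquad\text{almost surely}.$$
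Let $k\to\infty$ and use $|D_n-D|\le|F_n-F|$.

It remains to treat the complement of the ball. Let $q_n$ be the proportion of sample triples contained in $B(a,1)$, so that $q_n\to p^3>0$ almost surely. By (9), outside $B(a,R)$ both depths are at most $\{1+\min(q_n,p^3)(R-1)^3\}^{-1}$. Thus, almost surely,
$$\limsup_n\sup_{\mathcal X}|D_n-D|\le\{1+p^3(R-1)^3\}^{-1}.$$
Letting $R\to\infty$ completes the proof. $\square$

### Proof of Corollary 5

As in the usual argument for M-estimators [19, Theorem 5.7],
$$\sup D-D(x_n)\le2\sup|D_n-D|+\sup D_n-D_n(x_n)\to0\qquad\text{almost surely}.$$
Since $\sup D>0$, this means that $F(x_n)\to\inf F$. In case (i), the sublevel sets of $F$ are compact by Theorem 1. So $M$ is non-empty and compact, the sequence $(x_n)$ is relatively compact, and its limit points lie in $M$. In case (ii), apply (2).

By Lemma A.1(iii), $F_n(x)\to\infty$ as $d(x,a)\to\infty$. In case (i), continuity then gives a minimizer of $F_n$. In case (ii), the quantities $r_i$ and $\|v_1\wedge v_2\wedge v_3\|$ are non-negative, continuous and convex in $x$, hence weakly lower semicontinuous. By (6), so is $F_n$. It therefore attains its minimum on the weakly closed set $\mathcal X$. $\square$

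### Proof of Theorem 6(i)

Constants in this proof depend only on $\alpha$ and $A$. The entropy condition forces $\mathcal N(\varepsilon)=1$ for large $\varepsilon$, and so bounds the diameter. As $h^2$ is a polynomial in the distances, there is a constant $\lambda$ such that $f_x=h^2(x,\cdot)/\lambda$ satisfies
$$0\le f_x\le1,\qquad\|f_x-f_{x'}\|_\infty\le d(x,x').$$

For $k\ge0$, let $x^{(k)}$ be a point nearest to $x$ in a minimal $4^{-k}$-net, and set
$$g_{k,x}=\big(f_{x^{(k)}}-2\cdot4^{-k}\big)_+^{1/2}.$$
Then $g_{0,x}=0$ and $(f_x-3\cdot4^{-k})_+\le g_{k,x}^2\le(f_x-4^{-k})_+$. It follows that
$$0\le\sqrt{f_x}-g_{k,x}\le\min\big\{\sqrt3\,2^{-k},\ 3\cdot4^{-k}/\sqrt{f_x}\big\}.\tag{14}$$
The increment $\Delta_{k,x}=g_{k,x}-g_{k-1,x}$ vanishes where $f_x\le4^{-k}$. Elsewhere its absolute value is at most $12\cdot4^{-k}/\sqrt{f_x}$. Summing a geometric series gives the pointwise bound
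$$\sum_{k\ge1}4^k\Delta_{k,x}^2\le144\sum_{k:\,4^{-k}<f_x}\frac{4^{-k}}{f_x}\le192.\tag{15}$$

Condition on $Z_1,\dots,Z_\ell$ and define, with $0/0=0$,
$$T_k=\max_x\frac{|\sum_j\epsilon_j\Delta_{k,x}(Z_j)|}{\{\sum_j\Delta_{k,x}^2(Z_j)\}^{1/2}}.$$
The maximum is over at most $\exp(2A4^{\alpha k})$ variables. By Hoeffding's inequality, each exceeds $t$ with probability at most $2e^{-t^2/2}$. Hence $\mathbb ET_k^2\le C4^{\alpha k}$.

By the Cauchy–Schwarz inequality over $k$ and (15),
$$\sup_x\Big|\sum_j\epsilon_jg_{K,x}(Z_j)\Big|\le(192\,\ell)^{1/2}\Big(\sum_{k=1}^K4^{-k}T_k^2\Big)^{1/2}.$$
Together with (3) and (14), this gives
$$\mathbb E\sup|F_n-F|\le C\Big\{2^{-K}+n^{-1/2}\Big(\sum_{k=1}^K4^{(\alpha-1)k}\Big)^{1/2}\Big\}.$$
Choosing $4^K$ of order $n^{1/\max(\alpha,1)}$ proves the claim. $\square$

### Proof of Theorem 6(ii)

Multiplying the metric by $t$ multiplies $F$ by $t^3$ and the entropy constant by $t^\alpha$. On a bounded space, differences of $D$ and of $F$ are comparable. It therefore suffices to construct, for each $\alpha$, a space that works for some $A$.

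For $\alpha<1$, take two points $y,z$ at distance one and let $P(\{z\})=p$. Then $F(y)=2p^3$. Le Cam's two-point method [18, Chapter 2], with $p=1/2$ and $p=1/2+1/(4\sqrt n)$, gives the claim. From now on, $\alpha\ge1$.

*Step 1: the space.* Put $N_k=\lceil4^{\alpha k}\rceil$ and
$$T=\{(k,j,s):k\ge1,\ 1\le j\le N_k,\ s=\pm1\}.$$
For $q=(k,j,s)$, let $\delta(q)=4^{-k}$. Let $\mathcal S$ be the family of finite subsets of $T$. On the disjoint union of the four groups $\{y\}$, $\{z\}$, $T$ and $\mathcal S$, define the distances between distinct points by
$$d(q,q')=\max\{\delta(q),\delta(q')\},\qquad d(S,S')=\max_{q\in S\triangle S'}\delta(q),\qquad d(S,q)=1+\delta(q)\mathbb I(q\in S),$$
$$d(S,y)=d(S,z)=1,\qquad d(y,z)=d(y,q)=d(z,q)=2.$$

Within each group, $d$ is an ultrametric bounded by $1/4$. Distances between groups lie in $[1,2]$. The distances from two points of one group to a point of another differ by at most the distance between the two points. Hence $d$ is a metric.

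There are $M_\varepsilon\le C\varepsilon^{-\alpha}$ points $q$ with $\delta(q)>\varepsilon$, and $\mathcal N(\varepsilon)\le2^{M_\varepsilon}+M_\varepsilon+3$. Also, $\mathcal N(\varepsilon)=1$ for $\varepsilon\ge2$. So the completion $\mathcal X$ belongs to $\mathcal M(\alpha,A)$ for some $A$.

*Step 2: the depth.* With $r=d(S,q)$, expanding the determinant gives
$$h^2(S,y,z,q)=(r^2-1)(9-r^2).$$
Thus $h(S,y,z,q)=\beta(q)\mathbb I(q\in S)$, where $\beta(q)\ge\delta(q)^{1/2}$ does not depend on $S$.

Let $Q$ be a distribution on $\{q:\delta(q)\le\bar\delta\}$, and let $P$ be the equal mixture of $Q$ and the point masses at $y$ and $z$. With probability $2/9$, a triple from $P$ has one point in each of $\{y\}$, $\{z\}$ and $T$.

Any other triple has two points in the same group. For such a triple, replace each $r_i$ by $1$ and each distance within $T$ by $0$. This changes the distances by at most $\bar\delta$ and makes two rows of $B_3$ equal, so that $h^2$ becomes $4$. Hence $h=2+O(\bar\delta)$ for these triples. Uniformly in $S$ and $Q$, therefore,
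$$F(S)=\frac{14}9+\frac29\sum_{q\in S}\beta(q)Q(q)+O(\bar\delta).\tag{16}$$

*Step 3: the hypotheses.* We use Assouad's method [18, Section 2.7]. If $\alpha>1$, let $\mathcal K$ consist of the largest $k$ with $N_k\le n$. If $\alpha=1$, let $\mathcal K=\{k:n^{2/3}\le4^k\le n^{5/6}\}$. Put $L=|\mathcal K|$ and $\bar\delta=\max_{k\in\mathcal K}4^{-k}$. In both cases $\bar\delta=o(\rho_n)$, and for large $n$ we have $LN_k\le n$ for all $k\in\mathcal K$.

For a sign vector $\theta=(\theta_{kj})_{k\in\mathcal K,\,j\le N_k}$, set
$$Q_\theta(k,j,s)=\frac{1+s\theta_{kj}\eta_k}{2LN_k},\qquad\eta_k=\frac12\Big(\frac{LN_k}n\Big)^{1/2}\le\frac12 .$$
Let $P_\theta$ and $D_\theta$ be the corresponding distribution and depth. Evaluating (16) at $S=\{(k,j,\theta_{kj}):\theta_{kj}\ne\theta'_{kj}\}$ gives
$$\|D_\theta-D_{\theta'}\|_\infty\ge c\sum_{k,j}\frac{2^{-k}\eta_k}{LN_k}\,\mathbb I(\theta_{kj}\ne\theta'_{kj})-C\bar\delta.\tag{17}$$

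If $\theta$ and $\theta'$ differ only at $(k,j)$, then
$$\chi^2(P_\theta,P_{\theta'})\le\frac{8\eta_k^2}{3LN_k}=\frac2{3n}.$$
The Kullback–Leibler divergence between the $n$-fold products is then at most $2/3$. By Pinsker's inequality, their total variation distance is less than $3/5$. Under a uniform prior on $\theta$, every estimator of $\theta_{kj}$ therefore errs with probability at least $1/5$.

Given $\hat D$, let $\hat\theta$ minimize $\|\hat D-D_{\hat\theta}\|_\infty$, so that $\|D_{\hat\theta}-D_\theta\|_\infty\le2\|\hat D-D_\theta\|_\infty$. Averaging (17), we get
$$\max_\theta\mathbb E_\theta\|\hat D-D_\theta\|_\infty\ge\frac{c'}{\sqrt{nL}}\sum_{k\in\mathcal K}2^{-k}N_k^{1/2}-C\bar\delta.$$
For $\alpha>1$, the first term is of order $n^{-1/(2\alpha)}$. For $\alpha=1$, it equals $c'(L/n)^{1/2}$, and $L$ is of order $\log n$. $\square$

### Proof of Theorem 7

We may assume that $\mathbb EX=0$ and that $\mathbb H$ has finite dimension at least two. The general case follows by projecting onto the first coordinates of an orthonormal basis and applying Fatou's lemma. Indeed, the projected depths at the projected points converge pointwise, and projection does not increase $\sigma$.

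As in [10], we reduce to one dimension by a Gaussian projection. The additional point here is that a single Gaussian measure serves for all the norms $\nu$ in (7).

Let $\lambda=s^2/(4+s^2)\le1/5$ and $\Gamma_\nu\sim N(0,I-\lambda\Pi)$. Then
$$\nu(v)=\{\pi(4+s^2)/2\}^{1/2}\,\mathbb E|\langle\Gamma_\nu,v\rangle|.$$
Since $\Pi$ has rank two, the law of $\Gamma_\nu$ has density at most $(1-\lambda)^{-1}\le5/4$ with respect to the law of $\Gamma\sim N(0,I)$. Thus, simultaneously for all $x$ and $\nu$,
$$\Big|\int\nu(x-y)\,(P_n-P)(dy)\Big|\le\Xi_n:=4\,\mathbb E_\Gamma\sup_{t\in\mathbb R}\Big|\int|\langle\Gamma,y\rangle-t|\,(P_n-P)(dy)\Big|.$$
By Lemma A.2 and Jensen's inequality, $\mathbb E\,\Xi_n\le48\sigma/\sqrt n$.

Replace $P$ by $P_n$ in one argument of $h$ at a time. By (7) and the symmetry of $h$,
$$|V_n-F|\le\Xi_n(m_n^2+m_nm+m^2)\le\Xi_n\big(V_n^{2/3}+V_n^{1/3}F^{1/3}+F^{2/3}\big).$$
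Hence $|V_n^{1/3}-F^{1/3}|\le\Xi_n$. The function $t\mapsto(1+t^3)^{-1}$ is 1-Lipschitz on $[0,\infty)$, so
$$\sup_x|(1+V_n)^{-1}-D|\le\Xi_n.$$

It remains to compare $V_n$ with $F_n$. Let $\hat\sigma^2=n^{-1}\sum_i\|X_i-\bar X\|^2$. Since $\|x-\bar X\|\le m_n(x)$, we have $n^{-1}\sum_i\|x-X_i\|^2\le m_n^2(x)+\hat\sigma^2$. Therefore
$$0\le\Lambda_n\le\frac6n\,m_n(m_n^2+\hat\sigma^2)\le\frac6n(1+\hat\sigma^2)(1+V_n).$$
By (5), $\gamma_n(F_n-V_n)=(1-\gamma_n)V_n-\Lambda_n$, where $\gamma_n\ge2/9$ and $0\le1-\gamma_n\le3/n$. It follows that
$$|D_n-(1+V_n)^{-1}|\le\frac{|F_n-V_n|}{1+V_n}\le\frac{27(1+\hat\sigma^2)}n .$$
The expected uniform error is thus at most $48\sigma/\sqrt n+27(1+\sigma^2)/n$. This proves the theorem when $\sigma\le\sqrt n$. For larger $\sigma$ the claim is trivial. $\square$

### Proof of Theorem 8

*Step 1: a basic inequality.* Write $f'(y;v)$ for the one-sided directional derivative of $f$, and put $\bar r_i=\|X_i-x_0\|+2$. By (7), $h(\cdot,Z)$ is Lipschitz on $B(x_0,2)$ with the square integrable constant
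$$\sqrt5\,(\bar r_1\bar r_2+\bar r_1\bar r_3+\bar r_2\bar r_3).\tag{18}$$
On the same ball, $\Lambda_n$ is Lipschitz with constant $L_n=18n^{-2}\sum_i\bar r_i^2$, which is almost surely $O(n^{-1})$.

Almost surely, $P_n$ converges to $P$ weakly and with its first moment, that is, $W_1(P_n,P)\to0$ [20, Theorem 6.9]. By (8), $\tau(P_n)\to\tau(P)>0$. Also, $m_n\le m_n(x_0)+1$ on $B(x_0,1)$. Apply Theorem 2 to $P_n$. There is a non-random $\kappa>0$ such that, almost surely for all large $n$,
$$V_n(x)\ge V_n(y)+V_n'(y;x-y)+\kappa\|x-y\|^2,\qquad x,y\in B(x_0,1).\tag{19}$$
We choose $\kappa$ so that (19) also holds for $F$.

By Corollary 5, $x_n\in B(x_0,1)$ eventually. Take $x=x_n$ in (19), and use (5) together with $F_n(x_n)\le F_n(y)$. This gives
$$\kappa\|x_n-y\|^2\le-\gamma_nF_n'(y;x_n-y)+2L_n\|x_n-y\|,\qquad y\in\mathcal X\cap B(x_0,1).\tag{20}$$

*Step 2: proof of (i).* Optimality of $x_0$ gives $F'(x_0;x_n-x_0)\ge0$. By (20) with $y=x_0$, it suffices to show that
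$$\mathbb E\sup_{\|v\|=1}|F_n'(x_0;v)-F'(x_0;v)|=O(n^{-1/2}).\tag{21}$$

Let $g(x,Z)=\nabla h(x,Z)$ if $x\notin\{X_1,X_2,X_3\}$, and $g(x,Z)=0$ otherwise. By (7), for unit vectors $v$,
$$h'(x_0,Z;v)=\langle g(x_0,Z),v\rangle+W\{4+s^2-s^2\|\Pi v\|^2\}^{1/2}.$$
Here $W=s=0$ unless exactly one $X_i$ equals $x_0$. In that case $W$ is the product of the distances from $x_0$ to the other two points, and $s$ and $\Pi$ are determined by those two points. By (18), the mean of this kernel is $F'(x_0;v)$, and both $g(x_0,Z)$ and $W$ are square integrable.

The second term of the kernel is the sum of $W(4+s^2)^{1/2}$ and a 1-Lipschitz function, vanishing at zero, of the Hilbert–Schmidt inner product $\langle Ws^2\Pi,v\otimes v\rangle$. The contraction principle [14, Theorem 4.12] states that
$$\mathbb E\sup_t\Big|\sum_j\epsilon_j\phi_j(t_j)\Big|\le2\,\mathbb E\sup_t\Big|\sum_j\epsilon_jt_j\Big|$$
whenever the $\phi_j$ are 1-Lipschitz with $\phi_j(0)=0$ and $t$ ranges over a bounded set. We apply it conditionally on the $Z_j$. By (3), the left side of (21) is at most
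$$\frac2\ell\Big\{\mathbb E\Big\|\sum_j\epsilon_jg(x_0,Z_j)\Big\|+\mathbb E\Big|\sum_j\epsilon_jW_j(4+s_j^2)^{1/2}\Big|+2\,\mathbb E\Big\|\sum_j\epsilon_jW_js_j^2\Pi_j\Big\|_{\mathrm{HS}}\Big\}.$$
Since $\|\Pi_j\|_{\mathrm{HS}}=\sqrt2$, each sum consists of i.i.d. centred, square integrable elements of a Hilbert space. Each expectation is therefore $O(\ell^{1/2})$, which proves (21).

*Step 3: the operator $J$.* Assume the conditions of (ii). Then $x_0$ is not an atom of $P$, and $\mathbb Eg(x_0,Z)=\nabla F(x_0)=0$.

Differentiating (6) gives $g=\sum_ir_jr_k\,G_i(u_1,u_2,u_3)$, where $\{i,j,k\}=\{1,2,3\}$ and $u_i=(x-X_i)/r_i$. Each $G_i$ is a polynomial map divided by $(4+\|u_1\wedge u_2\wedge u_3\|^2)^{1/2}$, so it is bounded and Lipschitz on triples of unit vectors. Moreover, $\|u_i(x)-u_i(x_0)\|\le2\|x-x_0\|/r_i(x_0)$. Hence, for $x\in B(x_0,1)\setminus\{X_1,X_2,X_3\}$,
$$\|g(x,Z)-g(x_0,Z)\|\le C\|x-x_0\|\sum_i\Big(1+r_i+\frac{r_jr_k}{r_i}\Big),\tag{22}$$
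with the distances on the right evaluated at $x_0$. The sum is integrable, by independence and the inverse moment condition. So $J$ is well defined, bounded and self-adjoint.

Let $\Theta$ be the set of $\theta\in\mathbb H$ for which none of the points $y_n=x_0+\theta/\sqrt n$ is an atom of $P$. Its complement is countable, so $\Theta$ is dense. For $\theta\in\Theta$, (22) and dominated convergence give $\sqrt n\,\nabla F(y_n)\to J\theta$.

For large $n$ we have $F(y_n)\ge F(x_0)$, and (19) for $F$ gives $\langle\nabla F(y_n),y_n-x_0\rangle\ge\kappa\|y_n-x_0\|^2$. Thus $\langle J\theta,\theta\rangle\ge\kappa\|\theta\|^2$ on $\Theta$, and hence on $\mathbb H$. So $J$ has a bounded inverse.

*Step 4: the limit law.* Put $\theta_n=-J^{-1}\sqrt n\,\nabla F_n(x_0)$. By (4) and the central limit theorem in $\mathbb H$,
$$\theta_n\rightsquigarrow N(0,9J^{-1}\Sigma J^{-1}).$$

Fix $\theta\in\Theta$. By (18) and dominated convergence, $g(y_n,Z)-g(x_0,Z)\to0$ in mean square. The variance bound in (4) and Step 3 then give
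$$\sqrt n\,\nabla F_n(y_n)=J(\theta-\theta_n)+o_p(1).$$
Applying (20) with $y=y_n$, we obtain
$$\|\sqrt n(x_n-x_0)-\theta\|\le\kappa^{-1}\|J\|\,\|\theta-\theta_n\|+o_p(1).\tag{23}$$

Let $\varepsilon>0$. The sequence $(\theta_n)$ is tight and $\Theta$ is dense. So there is a finite subset of $\Theta$ whose $\varepsilon$-neighbourhood contains $\theta_n$ with probability at least $1-\varepsilon$, for every $n$. Inequality (23) holds simultaneously over this finite set. With probability at least $1-\varepsilon$, therefore,
$$\|\sqrt n(x_n-x_0)-\theta_n\|\le(1+\kappa^{-1}\|J\|)\varepsilon+o_p(1).$$
Since $\varepsilon$ is arbitrary, $\sqrt n(x_n-x_0)=\theta_n+o_p(1)$. $\square$
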